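# A Short Proof of Uniform Convergence for Absolutely Regular Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel and Dembo showed that a permissible class of functions with an integrable envelope is uniformly convergent for a stationary β-mixing process, provided it satisfies the Vapnik–Chervonenkis entropy condition for i.i.d. samples with the same marginal. We give a short proof, in which one window of widely spaced observations is slid along the sample path. Birkhoff's theorem, applied to a single real function, is the only limit theorem quoted: neither the subadditive ergodic theorem nor ergodicity is needed.

*Key Words:* uniform convergence, absolutely regular processes, covering numbers, ergodic theorem.

*AMS subject classification:* 60F15, 60G10, 37A30.

## 1 Introduction

Let $X_0,X_1,\ldots$ be a stationary ergodic sequence with marginal distribution $P$. The ergodic theorem recovers the mean $Pf=\int f\,dP$ of one integrable function from its sample averages. A class $\mathcal F$ of functions is *uniformly convergent* if all of its means are recovered at once, in the sense that

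$$
D_n=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Pf\Big|\to0\quad\text{almost surely.}\tag{1}
$$

For instance, if $\mathcal F$ consists of the loss functions of a family of prediction rules, then (1) justifies choosing the rule that has performed best on the data. When the data form a time series, one needs (1) without independence.

For bounded classes and i.i.d. observations, Vapnik and Chervonenkis (1981) characterized (1) by the growth of covering numbers. Nobel and Dembo (1990, 1993) proved that the same condition, checked on i.i.d. samples, gives (1) for every stationary absolutely regular process with the same marginal, however slowly it mixes. Later work has pursued other goals. Yu (1994) and Karandikar and Vidyasagar (2002) obtain rates of convergence. Adams and Nobel (2010) treat all ergodic processes on Polish spaces, for countable classes of finite VC dimension.

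The original proof is the simplest earlier one known to us. It splits a sample of size $mk$ into $k$ arithmetic progressions and compares each with an independent sample. Letting $m$ and $k$ grow at suitably related speeds shows that $\inf_n ED_n=0$. Almost sure convergence then comes, as in Steele (1978), from the ergodicity of the process and the subadditive theorem of Kingman (1968). A further argument with a truncated class handles integrable envelopes.

We keep the idea of spaced observations, but use it on the sample path itself. Let $g$ be the discrepancy of the $m$ observations $X_k,X_{2k},\ldots,X_{mk}$, and let $T$ be the shift. The translates of this window cover each time, away from the two ends, exactly $m$ times. The triangle inequality therefore gives

$$
D_n\le\frac1n\sum_{i=0}^{n-1}g\circ T^i+o(1).
$$

The right side is an ordinary ergodic average, so $E\limsup_nD_n\le Eg$. This one inequality replaces the splitting into progressions, the choice of related speeds, the appeal to ergodicity and Kingman's theorem.

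The averaging device is classical. That long averages hardly change when a function is replaced by a convex combination of its shifts is familiar from the mean ergodic theorem (cf. Riesz (1938)). For windows without gaps, the bound is the elementary half of Kingman's theorem. Covering by translates of an arbitrary finite set also underlies the infimum rule for entropy (see Downarowicz, Frej and Romagnoli (2015), Proposition 3.3). Our contribution is to apply it, with gaps, to the present problem.

The next section gives the definitions and proves the one fact needed about independent samples. Section 3 contains the window inequality (Lemma 2) and the main result (Theorem 1), with bounded and integrable envelopes treated together. In the last section we show that even Birkhoff's theorem can be avoided.

## 2 Covering Numbers and the Independent Case

Let $(\mathcal X,\mathcal S,P)$ be a probability space, and let $Y_1,Y_2,\ldots$ be i.i.d. with distribution $P$. Throughout, $\mathcal F$ is a nonempty class of measurable real functions on $\mathcal X$ with an *integrable envelope*: a measurable $F:\mathcal X\to[0,\infty)$ with $PF<\infty$ and $|f|\le F$ for all $f\in\mathcal F$. Like Nobel and Dembo, we assume that $\mathcal F$ is *permissible* in the sense of Pollard (1984). This is used only to make the suprema below universally measurable, and all measures are understood to be completed.

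Regard $z(x)=(f(x)-Pf)_{f\in\mathcal F}$ as a vector with the supremum norm. Then $\|z(x)\|\le G(x)$, where $G=F+PF$. Define

$$
\Delta(x_1,\ldots,x_m)=\Big\|\frac1m\sum_{j=1}^m z(x_j)\Big\|,\qquad e_m=E\Delta(Y_1,\ldots,Y_m),
$$

so that $D_n=\Delta(X_0,\ldots,X_{n-1})$. Since $\Delta\le\frac1m\sum_jG(x_j)$, for every $K>0$ we have

$$
\Delta\le\min(\Delta,K)+\frac1m\sum_{j=1}^m\big(G(x_j)-K\big)^+.\tag{2}
$$

A finite set $\mathcal H$ of real functions is an *$\epsilon$-cover* of $\mathcal F$ on $x_1^m=(x_1,\ldots,x_m)$ if each $f\in\mathcal F$ satisfies $\frac1m\sum_j|f(x_j)-h(x_j)|<\epsilon$ for some $h\in\mathcal H$. Write $N(x_1^m,\epsilon,\mathcal F)\le\infty$ for the least size of such a cover. The entropy condition of Vapnik and Chervonenkis is

$$
\frac1m\log N(Y_1^m,\epsilon,\mathcal F)\to0\quad\text{in probability, for every }\epsilon>0.\tag{3}
$$

We need only its consequence in mean. The proof is the standard symmetrization argument (cf. van der Vaart and Wellner (1996), Theorem 2.4.3). Nobel and Dembo quote the i.i.d. theorem at this point; we include the argument so that nothing is taken from empirical process theory.

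**Lemma 1** *If (3) holds, then $e_m\to0$.*

**Proof:** Let $\{Y_j'\}$ be an independent copy of $\{Y_j\}$, and let $\{\sigma_j\}$ be i.i.d. fair signs independent of both. By Jensen's inequality, and because exchanging $Y_j$ with $Y_j'$ preserves the joint law,

$$
e_m\le E\sup_{\mathcal F}\Big|\frac1m\sum_j\sigma_j\big(f(Y_j)-f(Y_j')\big)\Big|
\le2E\sup_{\mathcal F}\Big|\frac1m\sum_j\sigma_jf(Y_j)\Big|.
$$

Fix $K,\epsilon>0$, and let a bar denote clipping to $[-K,K]$. Hold $Y_1^m$ fixed and put $N=N(Y_1^m,\epsilon,\mathcal F)$. If $N<\infty$, take a smallest cover $\mathcal H$ and set $S_h=\frac1m\sum_j\sigma_j\bar h(Y_j)$. Jensen's inequality and the bound $\cosh u\le e^{u^2/2}$ give, for $s>0$,

$$
E_\sigma\max_{\mathcal H}|S_h|\le\frac1s\log\sum_{h\in\mathcal H}E_\sigma\big(e^{sS_h}+e^{-sS_h}\big)\le\frac{\log 2N}{s}+\frac{sK^2}{2m}.
$$

The minimum over $s$ is $K\sqrt{2\log(2N)/m}$. Now $|f-\bar f|\le(F-K)^+$, $|\bar f-\bar h|\le|f-h|$ and $|\bar f|\le K$. Hence, whether or not $N$ is finite,

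$$
E_\sigma\sup_{\mathcal F}\Big|\frac1m\sum_j\sigma_jf(Y_j)\Big|
\le\frac1m\sum_j\big(F(Y_j)-K\big)^++\epsilon+K\min\Big\{1,\sqrt{\tfrac{2\log 2N}{m}}\Big\}.
$$

The last term is bounded and tends to zero in probability, so its expectation tends to zero. (If $N$ is not measurable, read outer probability and outer expectation.) Thus $\limsup_me_m\le2P(F-K)^++2\epsilon$. Let $K\to\infty$ and $\epsilon\to0$. □

## 3 Sliding Windows and Absolutely Regular Processes

From now on $\{X_i\}_{i=-\infty}^\infty$ is a stationary process with distribution $\mathbb P$ and marginal $P$. We take it to be the coordinate process on $\mathcal X^{\mathbb Z}$, with left shift $T$. Its mixing coefficients are

$$
\beta(k)=\frac12\sup\sum_{i,j}\big|\mathbb P(A_i\cap B_j)-\mathbb P(A_i)\mathbb P(B_j)\big|,
$$

where $\{A_i\}$ and $\{B_j\}$ range over finite partitions in $\sigma(X_t:t\le0)$ and $\sigma(X_t:t\ge k)$ respectively. The process is *absolutely regular*, or β-mixing, if $\beta(k)\to0$.

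We use the ergodic theorem in the following form, which does not assume ergodicity (see Petersen (1983)).

**Theorem A (Birkhoff)** *If $T$ preserves a probability measure and $g$ is an integrable real function, then $\frac1n\sum_{i=0}^{n-1}g\circ T^i$ converges almost surely to a random variable with expectation $Eg$.*

The next lemma is the heart of the proof. It requires stationarity alone.

**Lemma 2** *For any integers $t_1,\ldots,t_m\ge0$,*

$$
E\limsup_{n\to\infty}D_n\le E\Delta(X_{t_1},\ldots,X_{t_m}).
$$

**Proof:** As $G$ is integrable, the Borel–Cantelli lemma gives $G(X_n)/n\to0$ almost surely. So for each fixed $t\ge0$, almost surely,

$$
\frac1n\sum_{i=0}^{n-1}z(X_{i+t})-\frac1n\sum_{i=0}^{n-1}z(X_i)=\frac1n\sum_{i=0}^{t-1}\big(z(X_{n+i})-z(X_i)\big)\to0
$$

in norm. Average this over $t=t_1,\ldots,t_m$, and put $g=\Delta(X_{t_1},\ldots,X_{t_m})$. By the triangle inequality, almost surely,

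$$
D_n=\Big\|\frac1n\sum_{i=0}^{n-1}\frac1m\sum_{j=1}^mz(X_{i+t_j})\Big\|+o(1)\le\frac1n\sum_{i=0}^{n-1}g\circ T^i+o(1).\tag{4}
$$

Since $Eg\le PG<\infty$, Theorem A finishes the proof. □

It therefore suffices to find finite windows with small expected discrepancy. Absolute regularity provides them.

**Theorem 1** *Let $\{X_i\}$ be stationary and absolutely regular with marginal $P$, and let $\mathcal F$ be permissible with an integrable envelope. Then*

$$
E\limsup_{n\to\infty}D_n\le\inf_me_m.\tag{5}
$$

*In particular, $D_n\to0$ almost surely under either of the following conditions:*

a. *the entropy condition (3) holds;*

b. *$\Delta(Y_1,\ldots,Y_m)\to0$ in probability.*

Part a is Theorem 1 of Nobel and Dembo (1990), together with its extension to integrable envelopes in their Corollary 3. Part b is their result in the form usually quoted: uniform convergence passes from the i.i.d. process to the dependent one. Inequality (5) applies also to classes that are not uniformly convergent.

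**Proof:** Fix $m,k\ge1$, and let $Q_r$ be the law of $(X_k,X_{2k},\ldots,X_{rk})$. We need a well-known comparison, versions of which appear in Eberlein (1984), Nobel and Dembo (1990) and Yu (1994). It can be read directly from the definition of $\beta(k)$.

**Lemma 3** *For every $C\in\mathcal S^m$, $\;|Q_m(C)-P^m(C)|\le(m-1)\beta(k)$.*

**Proof of Lemma 3:** Let $\pi$ be a finite measurable partition of $\mathcal X$, and put $d_r=\frac12\sum_{A\in\pi^r}|Q_r(A)-P^r(A)|$. For $A\in\pi^r$ and $B\in\pi$,

$$
|Q_{r+1}(A\times B)-P^r(A)P(B)|\le|Q_{r+1}(A\times B)-Q_r(A)P(B)|+|Q_r(A)-P^r(A)|\,P(B).
$$

Summing over $A$ and $B$ and using stationarity gives $d_{r+1}\le\beta(k)+d_r$. As $d_1=0$, the claim holds when $C$ is a union of cells of $\pi^m$. As $\pi$ varies, these unions form a field generating $\mathcal S^m$. The claim is preserved under monotone limits, so it holds on $\mathcal S^m$. □

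The bound extends to universally measurable sets by completion. Apply it to the sets $\{\Delta>s\}$ and integrate over $0<s<K$ to get

$$
\int\min(\Delta,K)\,dQ_m\le e_m+K(m-1)\beta(k).
$$

Lemma 2 with $t_j=jk$, followed by (2), now yields

$$
E\limsup_{n\to\infty}D_n\le\int\Delta\,dQ_m\le e_m+K(m-1)\beta(k)+P(G-K)^+.\tag{6}
$$

Letting $k\to\infty$ and then $K\to\infty$ proves (5).

Under condition a, $e_m\to0$ by Lemma 1. Under condition b, (2) and bounded convergence give $\limsup_me_m\le P(G-K)^+$ for every $K$, so again $e_m\to0$. In both cases the nonnegative variable $\limsup_nD_n$ has expectation zero. □

## 4 Dispensing with the Ergodic Theorem

The proof uses only an upper bound on the averages in (4), and never their convergence. For parts a and b, the short argument of Garsia (1965) for the maximal inequality can take the place of Theorem A.

**Proposition 1** *For any stationary process, any $g=\Delta(X_{t_1},\ldots,X_{t_m})$ as in Lemma 2, and any $\lambda>0$,*

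$$
\lambda\,\mathbb P\Big\{\limsup_{n\to\infty}D_n>\lambda\Big\}\le Eg.
$$

**Proof (without Theorem A):** Let $M_n=\max_{0\le l\le n}\sum_{i=0}^{l-1}(g\circ T^i-\lambda)$, which is nonnegative and integrable. Then

$$
M_n+\lambda I_{\{M_n>0\}}\le g+M_n\circ T.
$$

Where $M_n>0$, this follows by removing the first term of a maximizing sum. Elsewhere the left side is zero. Integrating gives $\lambda\mathbb P\{M_n>0\}\le Eg$. The events $\{M_n>0\}$ increase with $n$, and by (4) their union contains $\{\limsup_nD_n>\lambda\}$ up to a null set. □

Under either condition of Theorem 1 we have $e_m\to0$, so the second inequality in (6) makes $Eg$ arbitrarily small. Proposition 1 then gives $D_n\to0$ almost surely. In this form the proof of the Nobel–Dembo theorem, including its i.i.d. case, rests on elementary measure theory alone.
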